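\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{Short Proofs of the Error Bounds for Test-Time Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kimura showed that the expected squared error of Test-Time Augmentation (TTA) is at most the average error of the augmented predictors, and is $1/m$ of that average for $m$ predictors with centered, uncorrelated errors.
We prove both statements by averaging over a single index, with fewer assumptions and no quoted inequality.
The same step gives the optimal weights without Lagrange multipliers.
For the first bound, our argument is shorter than Kimura's, but it only matches the simplest classical proofs.
\end{abstract}

\section{Introduction}
Test-Time Augmentation (TTA) evaluates one trained model on several transformed copies of an input and returns the mean prediction.
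It is thus an ensemble method, and the classical analysis of regression ensembles~\cite{perrone,krogh} applies to it.

Kimura~\cite{kimura} carried out such an analysis.
The main result of that paper (Theorem~1, sharpened under further assumptions in Theorem~2) compares the error of TTA with the average error of its members.
The proof writes the two errors as integrals and leaves their comparison to the reader.
One can finish by quoting the Jensen or Cauchy--Schwarz inequality, but the case needed is equivalent to the theorem itself (Section~\ref{sec:scalar}).

We work instead with the product of each member's residual and the residual of TTA.
These products average to the squared residual of TTA, and each is easy to bound or to integrate.
This note contains the following:
\begin{itemize}
\item complete short proofs of both parts of the main result, without closure of the hypothesis class, an identity transformation, or centered errors;
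\item proofs of the optimal weight formula and the ambiguity decomposition by the same averaging step;
\item the conditions needed for the strict inequality and the weight formula of~\cite{kimura} to hold.
\end{itemize}

Our aim was a proof simpler than every known one, and we fall short of it.
The first bound already has classical proofs of a line or two, and ours is a specialization of one of them.
The gain is over the treatment in~\cite{kimura}, and we claim no new method.

\section{Preliminaries}
We begin with the setting and the two errors to be compared.

\subsection{Problem formulation}
Let $(\bm{x},y)$ be a random pair with values in $\mathcal{X}\times\mathbb{R}$ and an arbitrary distribution.
All maps are measurable.
As in~\cite[Section~3.2]{kimura}, the loss is the squared loss, so the expected error of a predictor $h$ is $\E[(h(\bm{x})-y)^2]\in[0,\infty]$.

\subsection{TTA and its residuals}
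Fix transformations $g_1,\dots,g_m:\mathcal{X}\to\bar{\mathcal{X}}$ and a model $f:\bar{\mathcal{X}}\to\mathbb{R}$.
TTA predicts $\tilde y=\frac1m\sum_{i=1}^m f\circ g_i(\bm{x})$.

\begin{definition}[Residuals and errors]
The residuals of the $i$-th member and of TTA are
\begin{equation}
\epsilon_i=f\circ g_i(\bm{x})-y,\qquad
\epsilon=\tilde y-y=\frac1m\sum_{i=1}^m\epsilon_i .
\end{equation}
The error of the $i$-th member, the average error, and the error of TTA are
\begin{equation}
\R_i=\E[\epsilon_i^2],\qquad
\bar\R=\frac1m\sum_{i=1}^m\R_i,\qquad
\R=\E[\epsilon^2].
\end{equation}
\end{definition}

In~\cite{kimura}, $\R$ and $\bar\R$ are written $\R^{\ell,\mathcal{G}}(h)$ and $\bar\R^{\ell}(h)$.
The assumption there that $f\circ g_i$ lies in the hypothesis class serves only to write it as $h(\,\cdot\,;\bm{\theta}_i)$.

\section{Theoretical results}
Theorems~\ref{thm:bound}--\ref{thm:weights} carry the same numbers as their counterparts in~\cite{kimura}.

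\subsection{Upper bounds}
The main bound needs no further assumption.

\begin{theorem}\label{thm:bound}
For every model and every choice of transformations, $\R\le\bar\R$.
\end{theorem}
\begin{proof}
Since $(\epsilon_i-\epsilon)^2\ge0$, we have $\epsilon_i^2\ge2\epsilon\epsilon_i-\epsilon^2$.
Averaging over $i$ gives
\begin{equation}
\frac1m\sum_{i=1}^m\epsilon_i^2\ \ge\ 2\epsilon^2-\epsilon^2=\epsilon^2 .
\end{equation}
Take expectations. \qed
\end{proof}

Only nonnegative functions are integrated, so infinite errors are covered.
When the residuals are orthogonal, the products $\epsilon\epsilon_i$ can be integrated exactly.

\begin{theorem}\label{thm:orth}
If $\E[\epsilon_i\epsilon_j]=0$ for all $i\ne j$, then $\R=\bar\R/m$.
In this case, $\R<\bar\R$ if and only if $m\ge2$ and $0<\bar\R<\infty$.
\end{theorem}
\begin{proof}
The product $\epsilon\epsilon_i$ is $\epsilon_i^2/m$ plus integrable terms of mean zero, so $\E[\epsilon\epsilon_i]=\R_i/m$.
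Averaging over $i$ gives $\R=\bar\R/m$, and the second claim follows. \qed
\end{proof}

The conditions $m\ge2$ and $0<\bar\R<\infty$ are tacit in~\cite{kimura}.
The assumption $\E[\epsilon_i]=0$ made there is not needed.
This completes the proof of the main result.

\subsection{Weighted averaging}
In this subsection and the next, every $\R_i$ is finite.

\begin{definition}[Weighted TTA]
A weight vector is any $\bm{w}\in\mathbb{R}^m$ with $\sum_iw_i=1$.
Its prediction is $\tilde y_w=\sum_iw_i\,f\circ g_i(\bm{x})$, with residual $\epsilon_w=\sum_iw_i\epsilon_i$ and error $\R(\bm{w})=\E[\epsilon_w^2]$.
We put
\begin{equation}
\Gamma_{ij}=\E[\epsilon_i\epsilon_j],\qquad
c_i(\bm{w})=\E[\epsilon_w\epsilon_i]=(\Gamma\bm{w})_i .
\end{equation}
\end{definition}

Averaging with a weight vector $\bm{v}$ gives $\sum_iv_ic_i(\bm{w})=\E[\epsilon_w\epsilon_v]$, which is $\R(\bm{w})$ when $\bm{v}=\bm{w}$.
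Expanding $(\epsilon_v-\epsilon_w)^2$ therefore yields
\begin{equation}\label{eq:compare}
\R(\bm{v})-\R(\bm{w})
=2\sum_{i=1}^m v_i\bigl(c_i(\bm{w})-\R(\bm{w})\bigr)+\E[(\epsilon_v-\epsilon_w)^2].
\end{equation}

\begin{theorem}[Optimal weights]\label{thm:weights}
\begin{enumerate}
\item[(a)] If $\Gamma$ is invertible, the unique weight vector of least error is
\begin{equation}\label{eq:wstar}
\bm{w}^*=\frac{\Gamma^{-1}\bm{1}}{\bm{1}^\top\Gamma^{-1}\bm{1}},
\qquad \bm{1}=(1,\dots,1)^\top .
\end{equation}
\item[(b)] For any $\Gamma$, a nonnegative weight vector $\bm{w}$ has least error among nonnegative weight vectors if and only if $c_i(\bm{w})\ge\R(\bm{w})$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) An invertible Gram matrix is positive definite, so the denominator in Eq.~\eqref{eq:wstar} is positive.
The numbers $c_i(\bm{w}^*)$ are all equal, and hence equal their weighted average $\R(\bm{w}^*)$.
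The sum in Eq.~\eqref{eq:compare} vanishes.
The remaining term is $(\bm{v}-\bm{w}^*)^\top\Gamma(\bm{v}-\bm{w}^*)$, which is positive for $\bm{v}\ne\bm{w}^*$.

(b) If the condition holds, every term on the right of Eq.~\eqref{eq:compare} is nonnegative for nonnegative $\bm{v}$.
If instead $c_k(\bm{w})<\R(\bm{w})$, take $\bm{v}=(1-t)\bm{w}+t\bm{e}_k$, where $\bm{e}_k$ is the $k$-th unit vector.
The right side becomes
\[
2t\bigl(c_k(\bm{w})-\R(\bm{w})\bigr)+t^2\,\E[(\epsilon_k-\epsilon_w)^2],
\]
which is negative for small $t>0$. \qed
\end{proof}

The weights in~\cite{kimura} are required to be nonnegative, so Eq.~\eqref{eq:wstar} solves the problem posed there exactly when its entries are nonnegative.
This can fail.
Let $y,a,b$ be independent standard normal variables and $\bm{x}=(y+a,\ y+2a+b)$.
Let $f$ return the first coordinate, let $g_1$ be the identity, and let $g_2$ swap the coordinates.
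Then
\[
\Gamma=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad
\bm{w}^*=\bigl(\tfrac32,-\tfrac12\bigr)^\top .
\]
By part (b), the constrained optimum is attained at $(1,0)^\top$, where the error is $1$ and $(c_1,c_2)=(1,2)$.

\subsection{Error decomposition}
Keeping the squares discarded in the proof of Theorem~\ref{thm:bound} gives the ambiguity decomposition of Krogh and Vedelsby~\cite{krogh}.

\begin{proposition}
For every weight vector $\bm{w}$,
\begin{equation}
\R(\bm{w})=\sum_{i=1}^mw_i\R_i-\sum_{i=1}^mw_i\,\E\bigl[(f\circ g_i(\bm{x})-\tilde y_w)^2\bigr].
\end{equation}
\end{proposition}
\begin{proof}
Average the identities $2\epsilon_w\epsilon_i-\epsilon_w^2=\epsilon_i^2-(\epsilon_i-\epsilon_w)^2$ with weights $w_i$.
The left side becomes $\epsilon_w^2$.
Substitute $\epsilon_i-\epsilon_w=f\circ g_i(\bm{x})-\tilde y_w$ and take expectations. \qed
\end{proof}

For finite errors, Theorem~\ref{thm:bound} is therefore strict unless all $m$ predictions agree almost surely.

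\subsection{Equivalence with a scalar inequality}\label{sec:scalar}
Last, we identify what any proof of the main bound has to establish.

\begin{proposition}\label{prop:scalar}
Theorem~\ref{thm:bound}, even under all the assumptions of~\cite[Theorem~1]{kimura}, contains as a special case the inequality
\begin{equation}\label{eq:scalar}
\Bigl(\frac1m\sum_{i=1}^ma_i\Bigr)^2\le\frac1m\sum_{i=1}^ma_i^2
\qquad(a_1,\dots,a_m\in\mathbb{R}).
\end{equation}
\end{proposition}
\begin{proof}
Let the hypotheses and the transformations both be the translations of $\mathbb{R}$.
These are closed under composition and include the identity.
Take $f(x)=x$, $g_i(x)=x+a_i$ and $y=x+\eta$, with $x,\eta$ independent standard normal variables.
Then $\epsilon_i=a_i-\eta$, so the two sides of Eq.~\eqref{eq:scalar} are $\R-1$ and $\bar\R-1$. \qed
\end{proof}

Conversely, integrating Eq.~\eqref{eq:scalar} with $a_i=\epsilon_i$ gives Theorem~\ref{thm:bound}.

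\section{Related works}\label{sec:related}
The statements for TTA are due to Kimura~\cite{kimura}.
For general ensembles, the factor $1/m$ and Eq.~\eqref{eq:wstar} appear in Perrone and Cooper~\cite{perrone}, and optimal weighting of forecasts goes back to Bates and Granger~\cite{bates}.
Theorem~\ref{thm:weights}(b) is Wolfe's criterion for the point of least norm in a polytope~\cite{wolfe}.
Our proof of Theorem~\ref{thm:weights} is the standard projection argument.

Three proofs of Theorem~\ref{thm:bound} are in common use:
\begin{itemize}
\item One may quote Jensen's inequality.
Mattei and Garreau~\cite{mattei} trace the history of this argument, which covers all convex losses.
For the squared loss, it amounts to quoting Eq.~\eqref{eq:scalar}.
\item One may derive the ambiguity decomposition~\cite{krogh} and drop its last term.
See~\cite[Lemma~2]{audhkhasi} for a derivation and~\cite{wood} for other losses.
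A decomposition into accuracy and diversity is also used in recent work on TTA~\cite{bai}.
\item One may sum $2\epsilon_i\epsilon_j\le\epsilon_i^2+\epsilon_j^2$ over all pairs.
Summing inequalities of this form is a standard route to Cauchy's inequality~\cite[Chapter~1]{steele}.
\end{itemize}
Our proof is the textbook supporting-line proof of Jensen's inequality, written out for the parabola at the point $\epsilon$.
It needs no quoted theorem, ambiguity term, or double sum.
However, it discards the same $m$ squares as the second proof, so its advantage over that proof is one of presentation only.

\section{Conclusion and Discussion}
The main bound, the factor $1/m$, the optimal weights and the ambiguity decomposition all follow by averaging the products of individual residuals with the combined residual.
By Proposition~\ref{prop:scalar}, an essentially simpler proof of the main bound would also be one for the inequality between the arithmetic and quadratic means.
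We have not found such a proof, nor have we shown that none exists.
The pruning and consistency results of~\cite{kimura} are not treated here.

\subsection{Future works}
Theorem~\ref{thm:bound} compares TTA with the average of its members, which can be worse than the unaugmented model.
In the proof of Proposition~\ref{prop:scalar} with $(a_1,a_2)=(0,2)$, the model $f$ has error $1$ and TTA has error $2$.
If each $(g_i(\bm{x}),y)$ has the law of $(\bm{x},y)$, then $\bar\R$ is the error of $f$ and this cannot happen.
Checkable approximate versions of this condition would be useful for transformations such as cropping.

\end{document}
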